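# The inverse unit-weight $k$-centrum problem beyond trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-centrum of a network is a point that minimizes the sum of its $k$ largest distances to the vertices. The inverse problem asks for a cheapest change of the edge lengths, within given bounds, that turns a prescribed vertex into a $k$-centrum. Gassner solved it in polynomial time on trees with unit vertex weights. We show that, if $k$ is part of the input and P ≠ NP, the cycle is the only further topology to which polynomial solvability extends. On a cycle with $n$ vertices the problem reduces to $n$ linear programs. If $H$ is any fixed connected graph other than a tree or a cycle, then it is strongly NP-hard to decide whether an instance on a subdivision of $H$ has a feasible solution at all. This includes a cycle with a single pendant path. The optimization problem is also NP-hard on graphs whose only cycle is a triangle.

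**Keywords:** Location problem, inverse optimization, $k$-centrum, unicyclic graph, complexity dichotomy

## 1 Introduction

This paper is concerned with the limits of tractability of an inverse location problem. In the $k$-centrum problem a facility is placed on a network so that the sum of the distances to the $k$ farthest clients is minimum. It is a convex ordered median problem which contains the 1-center ($k=1$) and the 1-median ($k=n$). In its inverse version the location is prescribed, and the edge lengths have to be adjusted so that this location becomes optimal.

On general networks, the inverse center and median problems are NP-hard, see Cai et al. [2] and Baroughi Bonab et al. [1]. Gassner [4] studied inverse convex ordered median problems on trees. She proved NP-hardness for general multipliers with unit vertex weights and for the $k$-centrum with general weights. For the unit-weight $k$-centrum she gave an $\mathcal O(n^3k^2)$ time algorithm [4, Theorem 4.3]. Nguyen and Chassein [6] solved the inverse convex ordered median problem on unit-weight trees in polynomial time under the Chebyshev norm and the bottleneck Hamming distance. Nguyen et al. [8] treated trees with relaxed modification bounds.

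Less is known about networks that are close to trees. Nguyen [5] solved the inverse 1-center problem on a cycle in $\mathcal O(n^2\log n)$ time. Pham and Nguyen [9] gave linear programs for the inverse anti-$k$-centrum problem on a cycle, where the $k$ smallest distances are summed. On the negative side, Nguyen and Chassein [7] showed that making a given vertex the farthest one from another vertex is NP-complete on cactus graphs, which may have many cycles. These results leave open whether Gassner's polynomial case extends to networks with few cycles or few branching vertices. We show that one cycle and one branching vertex already make it strongly NP-hard.

The problem is stated formally as follows. Let $G=(V,E)$ be a connected graph with $n$ vertices and positive edge lengths $\ell_e$, and let $1\le k\le n$. A point of $G$ is a vertex or an interior point of an edge. A point $y$ is a *$k$-centrum* if it minimizes

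$$f(y)=\max_{S\subseteq V,\ |S|=k}\ \sum_{v\in S}d(y,v)$$

over all points, where $d$ is the shortest path distance. An instance of the inverse unit-weight $k$-centrum problem (InvKC) consists of $G$, $\ell$, $k$, a vertex $x$, and bounds $u_e^+\ge0$ and $0\le u_e^-<\ell_e$. A modification $(p,q)$ is *feasible* if

- $0\le p_e\le u_e^+$ and $0\le q_e\le u_e^-$ for all $e\in E$, and
- $x$ is a $k$-centrum for the lengths $\tilde\ell=\ell+p-q$.

The task is to find a feasible modification of minimum cost $\sum_{e\in E}(p_e+q_e)$.

**Organization of this paper.** Section 2 gives an optimality criterion for graphs with one cycle. Section 3 contains the main result. For every fixed connected graph $H$ that is neither a tree nor a cycle, the feasibility of InvKC on subdivisions of $H$ is strongly NP-hard. The cost function plays no role in this statement. Unless P = NP, it therefore excludes polynomial time approximation within any factor, also under the Chebyshev norm and the Hamming distances. Section 3 further shows that InvKC is NP-hard if the only cycle is a triangle. Section 4 solves the remaining topology, the cycle, in polynomial time.

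**Notation.** A *subdivision* of $H$ arises by replacing edges of $H$ by paths. All its vertices are clients. A connected graph is *unicyclic* if it has exactly one cycle. A *tadpole* is a cycle with one pendant path, called the *tail*. Distances always refer to the modified lengths. We write $[i\text{ odd}]$ for the number that is $1$ if $i$ is odd and $0$ otherwise.

## 2 The $k$-centrum problem on unicyclic graphs

Let $G$ be unicyclic with cycle $Z$ of length $C$. For a point $y$ let $\pi(y)$ be the point of $Z$ nearest to $y$. The *antipode* $\bar z$ of $z\in Z$ is the point of $Z$ at distance $C/2$ from $z$. For $z\in Z$ and $v\in V$ define

$$D(z,v)=d(z,\pi(v))-d(\pi(v),v),\qquad g(z)=\min_{S\subseteq V,\ |S|=k}\ \sum_{v\in S}D(z,v).$$

The following criterion extends the familiar fact that the center of a cycle lies opposite the midpoint of a longest edge.

**Theorem 2.1** (Optimality criterion). *Assume that every component obtained by deleting the vertices of $Z$ has at most $k/2$ vertices. Then $x\in Z$ is a $k$-centrum if and only if $\bar x$ maximizes $g$ on $Z$.*

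*Proof.* We have $d(\bar z,v)=C/2-D(z,v)$ and hence $f(\bar z)=kC/2-g(z)$. It remains to show that $f$ attains its minimum on $Z$.

Let $y\notin Z$. Then $y$ lies in one of the components, say $T$, or on the edge joining $T$ to $Z$. Moving from $\pi(y)$ to $y$ increases the distance to every vertex outside $T$ by $d(y,\pi(y))$. It decreases the distance to a vertex of $T$ by at most this amount. At most half of the $k$ vertices farthest from $\pi(y)$ belong to $T$. Thus $f(y)\ge f(\pi(y))$. $\square$

## 3 NP-hardness results

The idea of the main reduction is as follows. Let $k=2K$, and let $X(i)$ be the sum of the displacements of the first $i$ vertices along the cycle. The second differences of $X$ with step $1$ are the changes of the edge lengths. The second differences with step $K$ govern the local maxima of $g$. If $X$ is written in rows of length $K$, the bounds on the lengths act along the rows, and the optimality of $x$ acts along the columns. A single cycle thus carries a two-dimensional system of linear inequalities, and the tail adds disjunctions to it.

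Subsection 3.1 encodes 3-SAT by such a system. Subsection 3.2 realizes it on a tadpole, and Subsection 3.3 on the other topologies. Subsection 3.4 is independent and deals with a triangle.

### 3.1 An auxiliary system of inequalities

Let $F$ be an instance of 3-SAT, which is NP-hard [3], with $\nu$ variables and $\tau-1\ge1$ clauses. Set

$$W=14\nu,\qquad K=3W,\qquad I=(\tau+1)K+W,\qquad \Lambda=16\tau W.$$

We consider real sequences $X$ with $X(i)=0$ for $i\le0$ and write

$$\delta_i(X)=X(i-1)-2X(i)+X(i+1).$$

For $0\le i\le I$ let $A_i(X)=X(i+K)-2X(i)+B_i(X)$, where

$$B_i(X)=\begin{cases}
0 & 0\le i\le W,\\
\min\{X(\lfloor \tfrac{i-W}2\rfloor),\,X(\lceil \tfrac{i-W}2\rceil)\} & W\le i\le 3W,\\
X(W) & 3W\le i\le 4W,\\
X(i-K) & 4W\le i\le I.
\end{cases}\tag{1}$$

The cases agree where they overlap.

For $t\ge0$ and $0\le c\le W$, the index $tK+c$ lies in *row* $t$ and *column* $c$, and we write $X_{t,c}=X(tK+c)$. The columns $14j$ ($0\le j\le\nu$) and $14j+6$ ($0\le j<\nu$) are *support columns*. The columns $14j+3$ and $14j+10$ ($0\le j<\nu$) are *literal columns*. They stand for variable $j$ and its negation. Every literal column $w$ is the midpoint of two consecutive support columns $w^-<w^+$, which are at distance $3$ or $4$ from it.

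Let $a_{1,w}=1$ for every literal $w$, and let $b_1=\nu$. For $2\le t\le\tau$ let $b_t=\nu+1$, and let $a_{t,w}=2$ if $w$ occurs in clause $t-1$ and $a_{t,w}=1$ otherwise. A truth assignment satisfies $F$ if and only if

$$\sum_{w\text{ true}}a_{t,w}\ge b_t\qquad\text{for }t=1,\dots,\tau.\tag{2}$$

For $1\le t\le\tau$, the *kinks* of row $t$ are the columns $w^-+2/a_{t,w}$ and $w^+-2/a_{t,w}$, where $w$ runs through the literal columns. No kink is a support column. Define intervals $J_i$ as follows.

- In row $0$, let $J_c=\{0\}$ if $14j+3<c<14j+10$ for some $j$. Let $J_c=[-\Lambda,\Lambda]$ for all other $0\le c\le W$.
- In row $t$ with $1\le t\le\tau$, let $J_{tK+c}=[-\Lambda,\Lambda]$ if $c$ is a kink, and let $J_{tK+W}=[14tb_t,\Lambda]$.
- For all other integers $i$, let $J_i=\{0\}$.

Call $X$ *admissible* if $\delta_i(X)\in J_i$ for all $i$. An admissible sequence is affine from the index $\tau K+W=I-K$ on. Its slope there is denoted by $\alpha=\alpha(X)$.

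Finally, define right-hand sides $\gamma_i$ for $0\le i\le I$.

- Let $\gamma_{tK+c}=0$ if $c$ is a support column and $0\le t\le\tau+1$, or if $c$ is a literal column and $0\le t\le\tau-1$.
- For $0\le j<\nu$ and $c=14j+4,\ 14j+7,\ 14j+10$, let $\gamma_{W+2c-1}=6,\ 3,\ 6$, respectively.
- For all other $i$, let $\gamma_i=\Lambda$.

The indices in the first two items are called *essential*. If an essential index satisfies $W<i<K$, then $i-W$ is odd.

**Lemma 3.1.**

(a) *If $F$ is satisfiable, then there is an admissible $X$ with $\alpha(X)=0$ and $A_i(X)\le\gamma_i$ for all $0\le i\le I$.*

(b) *If there is an admissible $X$ with $\alpha(X)\ge0$ and $A_i(X)\le\gamma_i$ for all essential $i$, then $F$ is satisfiable.*

*Proof.* We begin with an identity for a row $t$ with $1\le t\le\tau$. Suppose that $c\mapsto X_{t,c}$ vanishes in the support columns and changes its slope only at the kinks. Let $\sigma(c)$ be its slope at the support column $c$, taken one-sided for $c=0$ and $c=W$.

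Let $w$ be a literal column and $\rho=2/a_{t,w}$. The values at the kinks $w^-+\rho$ and $w^+-\rho$ are $\rho\sigma(w^-)$ and $-\rho\sigma(w^+)$, and $X_{t,w}$ is their mean. Therefore

$$\sigma(w^-)-\sigma(w^+)=a_{t,w}X_{t,w},\qquad\text{and so}\qquad \sigma(0)-\sigma(W)=\sum_w a_{t,w}X_{t,w}.\tag{3}$$

(a) Take a satisfying assignment. In row $0$ let $X(w)=7$ for true literals and $X(w)=0$ for false ones. Interpolate linearly between $14j+3$ and $14j+10$, and let $X$ vanish in the rest of the row.

In row $t$ with $1\le t\le\tau$, define $\sigma(0)=0$ and $\sigma(w^+)=\sigma(w^-)-2t\,a_{t,w}X(w)$. Let the row be the piecewise linear function that vanishes in the support columns, has these slopes there, and changes its slope only at the kinks. By (3) we have $X_{t,w}=2tX(w)$. Let $X$ vanish at all remaining indices, so that $\alpha=0$.

All slopes $\sigma$ have absolute value at most $28\tau\nu=2\tau W$. Hence $|X|\le4\tau W=\Lambda/4$, and all $\delta_i(X)$ and $A_i(X)$ lie in $[-\Lambda,\Lambda]$. For $1\le t\le\tau$ we have $\delta_{tK}(X)=\sigma(0)=0$, and (2) gives

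$$\delta_{tK+W}(X)=-\sigma(W)=14t\sum_{w\text{ true}}a_{t,w}\ge14tb_t.$$

Thus $X$ is admissible.

It remains to check the essential inequalities. Note that $X(W)=0$. In a support column $c$ we have $A_c(X)=-2X(c)\le0$, and $A_{tK+c}(X)=0$ for $t\ge1$. In a literal column, $X_{t,w}=2tX(w)$ for $1\le t\le\tau$ gives $A_{tK+w}(X)=0$ for $0\le t\le\tau-1$. For the essential indices $i=W+2c-1$ we get $A_i(X)=\min\{X(c-1),X(c)\}$. This is at most $\gamma_i$, because between $14j+3$ and $14j+10$ the sequence $X$ runs through $0,1,\dots,7$ in one of the two directions.

(b) We proceed in three steps.

1. *The support columns vanish from row 1 on.* For a support column $c$, the essential inequalities state that the sequence

$$X(W),\ X_{1,c},\ X_{2,c},\ \dots,\ X_{\tau+2,c}\tag{4}$$

is concave. Its last increment is $K\alpha\ge0$, so it is nondecreasing. With the inequalities for $i=W$ and $i=0$ we obtain

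$$X(W)\le X_{1,W}\le2X(W)\qquad\text{and}\qquad X(W)\le X_{1,0}\le0.$$

Hence $X(W)=X_{1,0}=0$. For $c=0$ the sequence (4) is concave, nondecreasing and starts with two zeros, so it vanishes. Since $X$ is affine from $I-K$ on, it vanishes there as well.

Every sequence (4) therefore starts and ends with $0$, and by monotonicity it vanishes. Since $X$ is affine between consecutive rows, it follows that

$$X(i)=0\qquad\text{for }tK+W\le i\le(t+1)K,\quad t\ge0.\tag{5}$$

2. *Each variable makes a choice.* By (5), the essential inequality for $i=W+2c-1$ reads $\min\{X(c-1),X(c)\}\le\gamma_i$. Fix $j$, and let $\xi\le\xi'$ be the two numbers $X(14j+3)$ and $X(14j+10)$ in sorted order. The sequence $X$ is affine between these columns. The inequality with right-hand side $3$ and one of those with right-hand side $6$ yield

$$4\xi+3\xi'\le21,\qquad \xi+6\xi'\le42.$$

Five times the first plus the second gives $\xi+\xi'\le7$. Equality holds only if both are tight, that is, only if $(\xi,\xi')=(0,7)$.

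3. *The clauses are satisfied.* For a literal column $w$, the essential inequalities state that $X_{1,w}\le2X(w)$ and that $0,X_{1,w},\dots,X_{\tau,w}$ is concave. Hence $X_{t,w}\le2tX(w)$ for $1\le t\le\tau$.

By step 1, identity (3) applies to row $t$. From (5) and $\delta_{tK}(X)=0$ we get $\sigma(0)=0$ and $\delta_{tK+W}(X)=-\sigma(W)$. Therefore

$$14tb_t\le\delta_{tK+W}(X)=\sum_w a_{t,w}X_{t,w}\le2t\sum_w a_{t,w}X(w).\tag{6}$$

For $t=1$ this says $\sum_wX(w)\ge7\nu$. So equality holds in step 2 for every variable. Calling $w$ true if $X(w)=7$ defines a truth assignment, and (6) becomes (2). $\square$

### 3.2 The special case of a cycle with one pendant path

**Theorem 3.2.** *It is strongly NP-hard to decide whether an instance of InvKC on a tadpole is feasible. This holds even if the lengths on the tail are fixed and, in addition, lengths may only be decreased (or only be increased).*

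*Proof.* Given $F$, we use the notation of Subsection 3.1 and set

$$k=2K,\qquad \eta=2\Lambda I^2,\qquad M=2K^2\eta.$$

For each edge we specify an interval of permitted lengths. Taking $\ell_e$ to be its upper end gives $u^+=0$, and taking its lower end gives $u^-=0$.

**The right-hand sides.** Put $\gamma_i=0$ for $i<0$, and define

$$Y(i)=-\sum_{t\ge1}t\,\gamma_{i-tK}\qquad\text{for }i\le I+K.$$

Then $Y(i)=0$ for $i<K$, and $-\Lambda I^2\le Y\le0$. Moreover, $Y(i+K)-2Y(i)+Y(i-K)=-\gamma_i$.

For an admissible $X$ write $U=X+Y$. Since $Y$ vanishes up to the index $W$, we have $B_i(U)=B_i(X)+Y(i-K)$ in all cases of (1). Thus

$$A_i(U)=A_i(X)-\gamma_i\qquad\text{for }0\le i\le I.\tag{7}$$

Every slope of $X$ is a sum of at most $I$ numbers from $[-\Lambda,\Lambda]$. Hence $|\alpha|\le\eta$ and $|U(i)-U(i-1)|\le\eta$.

**The main path.** The cycle contains a path $v_{1-W},\dots,v_{I+K}$ with edges $e_i=(v_i,v_{i+1})$. Define the strictly increasing integers

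$$\beta_i=\begin{cases}
3i-4W-2[i\text{ odd}] & 1-W\le i\le0,\\
2i-2W-[i\text{ odd}] & 1\le i\le W,\\
i & W<i\le I+K.
\end{cases}$$

The permitted lengths of $e_i$ form the interval $M(\beta_{i+1}-\beta_i)+\delta_i(Y)+J_i$. All other edges will have fixed lengths. The permitted length vectors thus correspond one-to-one to the admissible sequences $X$. The length of $e_i$ is then $s_{i+1}-s_i$, where

$$s_i=M\beta_i+U(i)-U(i-1)\tag{8}$$

serves as the coordinate of $v_i$. These lengths are at least $M-2\eta>0$.

**The closing path and the vertex $x$.** The main path has length $P_0+\alpha$, where the integer $P_0\ge M$ does not depend on $X$. The integer $P_1=s_{I+K}-s_{I-K+1}\le P_0$ does not depend on $X$ either. Choose $N\in\{2P_0,2P_0+1\}$ such that

$$N'=\tfrac12(P_0+N-P_1+1)$$

is an integer. Then $0<N'<N$.

Close the cycle $Z$ by a path of $N$ edges of length $1$ from $v_{I+K}$ to $v_{1-W}$. We continue the numbering and the coordinates into this path from both of its ends. Let $x=v_{I+K+N'}$. The cycle has length $C=P_0+\alpha+N$, so the antipode of $x$ has the coordinate

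$$\bar x=\tfrac12(s_{I-K+1}+s_{I+K+1})-\tfrac\alpha2.\tag{9}$$

This differs from $M(I+\frac12)$ by at most $2\eta$. Hence $\bar x$ lies on the edge $e_I$.

**The tail.** Let $h_j=M\beta_j$ and $h_{W+j}=Mj$ for $1\le j\le W$. These numbers increase strictly with their index. Attach a path $r,v'_1,\dots,v'_{2W}$ at $r=v_{-2W}$ such that $v'_j$ has distance $h_j-s_{-2W}$ from $r$. These distances do not depend on $X$.

This completes the instance. All data are integers, and both the data and the number of vertices are polynomially bounded in $\nu$ and $\tau$. The tail has $2W\le k/2$ vertices besides $r$, so Theorem 2.1 applies.

Fix an admissible $X$. The arc from $r$ along the main path to $v_{I+K+1}$ has length $P_0+\alpha+W+2\le C/2$. For a point $z$ on this arc with coordinate $s_{1-W}\le z\le s_{I+K+1}$ we therefore have

$$D(z,v_l)=|z-s_l|\quad(1-W\le l\le I+K+1),\qquad D(z,v'_j)=z-h_j.\tag{10}$$

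Every other vertex $v$ satisfies

$$D(z,v)\ge\min\{z-s_{1-W},\ s_{I+K+1}-z\}.\tag{11}$$

For $0\le i\le I$, let $L_i$ be the multiset of the $K$ largest among the $K+i$ numbers $s_{1-W},\dots,s_i,h_1,\dots,h_{2W}$. Define

$$\Phi_i=\sum_{l=i+1}^{i+K}s_l-\sum_{s\in L_i}s,\qquad z_i=\tfrac12(\min L_i+s_{i+K+1}).$$

The next three claims describe $g$ on the whole cycle.

**Claim 1.** *Let $0\le i\le I$. Then $g(z)\le\Phi_i$ for all $z\in e_i$, and $g(z_i)\ge\Phi_i$.*

Let $S_i$ consist of $v_{i+1},\dots,v_{i+K}$ and the $K$ vertices that correspond to $L_i$. For $z\in e_i$, equation (10) gives $\sum_{v\in S_i}D(z,v)=\Phi_i$. This proves the first statement.

For the second, let $\rho=z_i-\min L_i=s_{i+K+1}-z_i$. By (10) and (11), the number $D(z_i,v)$ is at least

- $z_i-s_l$ if $v=v_l$ with $1-W\le l\le i$,
- $s_l-z_i$ if $v=v_l$ with $i<l\le I+K+1$,
- $z_i-h_j$ if $v=v'_j$,
- $\rho$ for every other vertex.

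These lower bounds are at most $\rho$ on $S_i$ and at least $\rho$ outside $S_i$. So the $k$ smallest of them sum to $\Phi_i$, which proves the claim.

**Claim 2.** *For $0\le i\le I$ we have*

$$\Phi_i=K^2M+A_i(X)-\gamma_i-\varepsilon_iM,$$

*where $\varepsilon_i=1$ if $W<i<K$ and $i-W\equiv2\pmod 4$, and $\varepsilon_i=0$ otherwise.*

Since $|s_l-M\beta_l|\le\eta<M/2$, the coordinates of the main path and the numbers $h_j$ are ordered as

$$s_{1-W}<\dots<s_0<\{s_1,h_1\}<\dots<\{s_W,h_W\}<h_{W+1}<\dots<h_{2W}<s_{W+1}<\cdots.\tag{12}$$

Only the order within the pairs depends on $X$. The $i$ numbers discarded in the definition of $L_i$ are the $i$ smallest numbers in (12). If $\Sigma_i$ denotes their sum, then

$$\Phi_i=\sum_{l=i+1}^{i+K}s_l-\sum_{l=1-W}^{i}s_l-\sum_{j=1}^{2W}h_j+\Sigma_i.\tag{13}$$

Let $\Phi_i^0$ and $\Sigma_i^0$ be the values obtained by putting $U=0$ in (8). We read off from (12) that $\Sigma_i-\Sigma_i^0=B_i(U)$. Indeed, if no pair is split, the sum of the terms $U(l)-U(l-1)$ telescopes to the value given in (1). If $i=W+2j-1$ splits the $j$-th pair, then $h_j=M\beta_j$ shows that the difference is

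$$U(j-1)+\min\{0,\ U(j)-U(j-1)\}=\min\{U(j-1),U(j)\}.$$

Together with (13) and (7) this gives $\Phi_i-\Phi_i^0=A_i(U)=A_i(X)-\gamma_i$.

It remains to compute $\Phi_i^0$. By (12) and (13), the quantity $(\Phi_i^0-\Phi_{i-1}^0)/M$ equals

$$\begin{array}{ll}
\beta_{i+K}-2\beta_i+\beta_{i-W}=0 & \text{for }1\le i\le W,\\[2pt]
(2W-l)+\beta_{\lceil l/2\rceil} & \text{for }i=W+l,\ 1\le l\le2W,\\[2pt]
(2W-l)+(l-2W)=0 & \text{for }i=W+l,\ l>2W.
\end{array}$$

The first line uses that $W$ is even. The second line equals $0,-1,1,0$ for $l\equiv1,2,3,0\pmod4$, respectively, and $2W$ is divisible by $4$. Finally, $L_I=\{s_{I-K+1},\dots,s_I\}$ gives $\Phi_I^0=K^2M$. Hence $\Phi_i^0=K^2M-\varepsilon_iM$, and the claim follows.

**Claim 3.** *If $z\in Z$ lies on none of the edges $e_0,\dots,e_I$, then $g(z)\le K^2M$.*

First let $z$ lie on the path $v_{-4W},\dots,v_0$. Its length is $3W+1+(3W-1)M\le3WM$. Moreover $d(z,r)\le s_0-s_{-2W}$, so $D(z,v'_j)\le s_0-h_j\le-2WM$. The $4W$ vertices $v_{1-4W},\dots,v_0$ and the $2W$ vertices $v'_j$ show that

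$$g(z)\le12W^2M-4W^2M<K^2M.$$

Otherwise $z$ lies on an edge $e$ of the arc that leads from $v_{I+1}$ into the closing path and on to $v_{-4W}$. Take the next $K$ cycle vertices on each side of $z$. The sum of their distances from $z$, measured along the cycle, is a combination of the lengths of $2K-1$ consecutive edges centered at $e$. Its coefficients are $1,2,\dots,K,\dots,2,1$ and sum to $K^2$.

Each of these edges belongs to the closing path or is an edge $e_l$ of the main path with $l>W$. So its length is at most $M+2\eta$. The last one belongs to the closing path and has length $1$. Hence

$$g(z)\le(K^2-1)(M+2\eta)+1\le K^2M,$$

which proves the claim.

We now show that $F$ is satisfiable if and only if the instance is feasible. Since $X$ is affine from $I-K$ on, we have $A_I(X)=0=\gamma_I$. Claim 2 and (9) thus give

$$\Phi_I=K^2M\qquad\text{and}\qquad\bar x=z_I-\alpha/2.$$

$\Longrightarrow$: Take $X$ from Lemma 3.1(a). By Claim 2, $\Phi_i\le K^2M$ for all $i$. By Claims 1 and 3, $g\le K^2M$ on the whole cycle. Since $\alpha=0$, we have $\bar x=z_I$ and $g(\bar x)\ge\Phi_I=K^2M$. So $x$ is a $k$-centrum by Theorem 2.1.

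$\Longleftarrow$: Let $X$ be the admissible sequence of a feasible modification. Then $\bar x$ maximizes $g$. Since $\bar x\in e_I$, Claim 1 gives

$$\Phi_i\le g(z_i)\le g(\bar x)\le\Phi_I=K^2M\qquad\text{for }0\le i\le I.$$

Essential indices have $\varepsilon_i=0$, so Claim 2 yields $A_i(X)\le\gamma_i$ for all of them.

Suppose that $\alpha<0$. Then $\bar x>z_I$, so $\bar x$ is strictly closer to $v_{I+K+1}$ than to $v_{I-K+1}$. Replacing $v_{I-K+1}$ by $v_{I+K+1}$ in $S_I$ shows that $g(\bar x)<\Phi_I\le g(z_I)$, a contradiction. Hence $\alpha\ge0$, and $F$ is satisfiable by Lemma 3.1(b). $\square$

### 3.3 Subdivisions of a fixed graph

**Theorem 3.3.** *Let $H$ be a fixed connected graph that is neither a tree nor a cycle. It is strongly NP-hard to decide whether an instance of InvKC on a subdivision of $H$ is feasible. This holds even if lengths may only be decreased (or only be increased).*

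*Proof.* We embed the instance of Theorem 3.2. By adding unused variables to $F$ we may assume that $H$ has at most $W$ vertices.

Let $H'$ be a unicyclic spanning subgraph of $H$, with cycle $Z_0$. If $H'\ne H$, let $(r',r'')$ be an edge of $H$ outside $H'$. If $H'=H$, then $H$ has a leaf $r''$, and we let $r'$ be its neighbour. In both cases let $r$ be the vertex of $Z_0$ nearest to $r'$ in $H'$. Construct a subdivision $G$ of $H$ as follows.

- Subdivide an edge of $Z_0$ at $r$ so that $Z_0$ becomes the cycle $Z$ of Theorem 3.2, with the same permitted lengths. Here $r=v_{-2W}$, and the other vertices of $Z_0$ become $v_{-2W-1},v_{-2W-2},\dots$.
- Replace $(r',r'')$ by the path $r',v'_1,\dots,v'_{2W},r''$ if $H'\neq H$, and by the path $r',v'_1,\dots,v'_{2W}=r''$ if $H'=H$.
- Give all remaining edges of $H'$ the fixed length $1$.

If $H'\ne H$, then the edge $(v'_{2W},r'')$ and the remaining edges of $H$ outside $H'$ are called *long*. Deleting the long edges leaves a unicyclic spanning subgraph $G'$ of $G$. Fix the lengths on $r',v'_1,\dots,v'_{2W}$ so that $v'_j$ has distance $h_j-s_{-2W}$ from $r$ in $G'$. This is possible because $d(r,r')\le W<h_1-s_{-2W}$.

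Compared with the tadpole, $G'$ has at most $W$ additional vertices, and the values $D(z,v)$ of the old vertices are unchanged. At most $3W=k/2$ vertices lie outside $Z$, so Theorem 2.1 applies to $G'$. An additional vertex $v$ has distance at most $W$ from $r$. For $z$ as in (11) it follows that

$$D(z,v)\ge d(z,r)-d(r,v)\ge z-s_{-2W}-W\ge z-s_{1-W}.$$

So (11) remains true, and the proof of Theorem 3.2 applies to $G'$ without change.

Finally, let $\Delta$ be the sum of the largest permitted lengths of the edges of $G'$. Give each long edge the fixed length $2\Delta$. Distances between points of $G'$ are then the same in $G$ as in $G'$.

Let $y$ be a point on a long edge, and let $y'$ be an endpoint of this edge nearest to $y$. A path from $y$ to a vertex $v$ passes through $y'$ or has length at least $\Delta\ge d(y',v)$. Hence $f(y)\ge f(y')$. Therefore $x$ is a $k$-centrum of $G$ if and only if it is a $k$-centrum of $G'$. $\square$

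### 3.4 The special case of a single triangle

The preceding instances have a long cycle. If many leaves are allowed, then a bound on the number of cycle edges does not help either. As in [4, Theorem 3.2], the reduction starts from a partition problem with a cardinality constraint, but it needs no vertex weights.

**Theorem 3.4.** *InvKC is NP-hard on graphs that consist of a triangle and leaves attached to it.*

*Proof.* Let $a_1,\dots,a_{2m}$ be positive integers with sum $2B$. It is NP-hard to decide whether some set $S$ of $m$ indices satisfies $a(S):=\sum_{i\in S}a_i=B$, see [3].

Let $k=2m$ and $L=3mB$. Take a triangle $x,x',x''$ whose edges have the fixed length $2L$. Attach $m$ leaves to each of $x'$ and $x''$ by edges of fixed length $4L$. Attach $2m$ leaves to $x$ by edges with

$$\ell_i=4L-ma_i-B,\qquad u_i^+=2ma_i,\qquad u_i^-=0.$$

The modified lengths $\tilde\ell_i$ lie in $[3L,5L]$. Let $\Theta$ be the sum of the $m$ largest of them.

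Theorem 2.1 applies. Every leaf $v$ has $D(z,v)\le0$, so only leaves are needed to evaluate $g$. For $z$ on $(x',x'')$, the leaves at $x'$ and $x''$ give $g(z)\le-6mL$. Equality holds at the midpoint $\bar x$, where these leaves have the value $-3L$ and the others have values at least $-2L$.

For $z$ on $(x,x')$, the leaves at $x'$ and the $m$ longest leaf edges at $x$ give $g(z)\le-2mL-\Theta$. Equality holds at distance $3L/2$ from $x$. There the leaves at $x'$ have the value $-7L/2$, those at $x''$ have the value $-3L/2$, and those at $x$ have values in between. The edge $(x,x'')$ is symmetric. Hence $x$ is a $k$-centrum if and only if $\Theta\ge4mL$.

With cost at most $2mB$, the largest attainable total length of a set $S$ of $m$ leaf edges at $x$ is

$$4mL-m\,a(S)-mB+2m\min\{a(S),B\}=4mL-m\,|a(S)-B|.$$

So there is a feasible modification of cost at most $2mB$ if and only if the partition problem has a solution. $\square$

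## 4 Inverse unit-weight $k$-centrum problem on cycles

Theorem 3.3 leaves only trees and cycles. On a cycle the minima in (1), which were caused by the tail, disappear. We split the problem into linearly many subproblems, as Nguyen [5] does for $k=1$. Each of them is a linear program. Linear programs were used for the anti-$k$-centrum on cycles in [9].

Let the cycle be $v_0=x,v_1,\dots,v_{n-1}$. Unroll it onto the real line by setting $s_0=0$ and $s_{i+1}-s_i=\tilde\ell_{(v_i,v_{i+1})}$ for all integers $i$, where vertex indices are taken modulo $n$. Then $C=s_n$, the antipode of $x$ is $C/2$, and every $s_i$ is an affine function of $(p,q)$. Define

$$g_i(z)=\sum_{l=i+1}^{i+k}|z-s_l|,\qquad z_i=\tfrac12(s_i+s_{i+k}).$$

**Lemma 4.1.** *We have $\max_z g(z)=\max_{0\le i<n}g_i(z_i)$. If $s_j\le z\le s_{j+1}$, then $g(z)=\min_{j-k\le i\le j}g_i(z)$.*

*Proof.* The distances from $z$ to the $n$ vertices are the $n$ smallest of the numbers $|z-s_l|$. The $k$ smallest can be taken with consecutive indices, so $g=\min_ig_i$.

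The difference $g_i(z)-g_{i-1}(z)=|z-s_{i+k}|-|z-s_i|$ is nonpositive for $z\ge z_i$ and nonnegative for $z\le z_i$. Since the $z_i$ increase, $g=g_i$ on $[z_i,z_{i+1}]$. This function is convex, so its maximum on the interval is attained at an endpoint. Together with periodicity this gives the first statement. The second follows from $z_{j-k}\le s_j\le z\le s_{j+1}\le z_{j+1}$. $\square$

**Theorem 4.2.** *On a cycle with $n$ vertices, InvKC can be solved in polynomial time by $n$ linear programs, each with $\mathcal O(nk)$ variables and constraints.*

*Proof.* For $j=0,\dots,n-1$ consider the program

$$\begin{aligned}
\min_{p,q,R}\quad&\sum_{e\in E}(p_e+q_e)\\
\text{s.t.}\quad& s_j\le C/2\le s_{j+1},\\
&\sum_{l=i+1}^{i+k}|z_i-s_l|\le R &&\text{for }0\le i<n,\\
&\sum_{l=i+1}^{j}\Big(\frac C2-s_l\Big)+\sum_{l=j+1}^{i+k}\Big(s_l-\frac C2\Big)\ge R &&\text{for }j-k\le i\le j,\\
&0\le p\le u^+,\quad0\le q\le u^-.
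\end{aligned}$$

By Lemma 4.1, the constraints say that $\bar x$ lies on the edge $(v_j,v_{j+1})$ and that $\max g\le R\le g(\bar x)$. By Theorem 2.1, a modification is feasible for InvKC if and only if it is feasible, with a suitable $R$, for one of these $n$ programs.

The absolute values occur only in sums that are bounded from above. Each of them can therefore be replaced by a new variable and two linear inequalities. $\square$

Subdivisions of trees are trees, and subdivisions of cycles are cycles. Theorems 3.3 and 4.2 and the algorithm for trees in [4, Theorem 4.3] thus give a complete classification.

**Corollary 4.3.** *Let $H$ be a fixed connected graph, and let $k$ be part of the input. InvKC on subdivisions of $H$ is solvable in polynomial time if $H$ is a tree or a cycle. In every other case, even its feasibility is strongly NP-hard.*

## Conclusion

We have determined the topologies to which the polynomial solvability of the inverse unit-weight $k$-centrum problem extends when $k$ is part of the input. Unless P = NP, they are the trees and the cycle. A single pendant path with fixed lengths makes it strongly NP-hard even to decide feasibility. The optimization problem is also NP-hard on a triangle with leaves.

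Our reductions use a value of $k$ that grows with the instance, and they compare $x$ with all points of the network. The complexity on tadpoles for fixed $k$, and for the variant in which $x$ only competes with the other vertices, is not settled by these arguments.

## References

[1] Fahimeh Baroughi Bonab, Rainer E. Burkard, and Elisabeth Gassner. Inverse $p$-median problems with variable edge lengths. *Math. Methods Oper. Res.*, 73:263–280, 2011.

[2] M. C. Cai, X. G. Yang, and J. Z. Zhang. The complexity analysis of the inverse center location problem. *J. Global Optim.*, 15(2):213–218, 1999.

[3] Michael R. Garey and David S. Johnson. *Computers and Intractability*. W. H. Freeman, San Francisco, 1979.

[4] Elisabeth Gassner. An inverse approach to convex ordered median problems in trees. *J. Comb. Optim.*, 23(2):261–273, 2012. Theorem numbers refer to the report version, Graz University of Technology.

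[5] Kien Trung Nguyen. The inverse 1-center problem on cycles with variable edge lengths. *Cent. Eur. J. Oper. Res.*, doi:10.1007/s10100-017-0509-4.

[6] Kien Trung Nguyen and André Chassein. The inverse convex ordered 1-median problem on trees under Chebyshev norm and Hamming distance. *European J. Oper. Res.*, 247(3):774–781, 2015.

[7] Kien Trung Nguyen and André Chassein. Inverse eccentric vertex problem on networks. *Cent. Eur. J. Oper. Res.*, 23(3):687–698, 2015.

[8] Kien Trung Nguyen, Huong Nguyen-Thu, and Nguyen Thanh Hung. On the complexity of inverse convex ordered 1-median problem on the plane and on tree networks. *Math. Methods Oper. Res.*, 2018, doi:10.1007/s00186-018-0632-6.

[9] Van Huy Pham and Kien Trung Nguyen. Inverse anti-$k$-centrum problem on networks with variable edge lengths. *Taiwanese J. Math.*, 24(2):501–522, 2020.
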